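\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\bnabla}{\boldsymbol{\nabla}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\CP}{C_\mathrm{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\Hdiv}{\boldsymbol{H}(\ddiv,\Omega)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tkappa}{\widetilde\kappa}
\newcommand{\trinorm}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{A short proof of a guaranteed a posteriori error bound
for reaction-diffusion problems on hyperrectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
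\maketitle

\begin{abstract}
We give a short and self-contained proof of the guaranteed energy error bound of Dolgov and Vejchodsk\'y.
The bound concerns reaction-diffusion problems on a hyperrectangle partitioned into hyperrectangles, with homogeneous Dirichlet conditions and a bounded nonnegative reaction coefficient, and it admits any conforming approximate solution and flux.
Using one Fourier series formula, we write down a vector field that has the error as an orthogonal projection.
The bound is then the triangle inequality for the three summands of this field.
The Payne--Weinberger theorem is not needed, and the diameter of each element in the oscillation term can be replaced by its longest edge.
Two analytical examples show that the constant in the shift term is optimal and that a simplified variant of the bound, stated in a remark of the original paper, fails in general.
\end{abstract}

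\section{Introduction}

The subject of this paper is error control for the reaction-diffusion problem
\begin{equation}
\label{eq:modpro}
-\Delta u + \kappa^2 u = f \quad \text{in }\Omega,\qquad
u = 0 \quad \text{on }\partial\Omega,
\end{equation}
posed in a product $\Omega\subset\R^d$ of $d\geq1$ bounded intervals.
We assume $f\in L^2(\Omega)$ and $0\leq\kappa\in L^\infty(\Omega)$, so the reaction may vanish in a part of the domain or everywhere.

Dolgov and Vejchodsk\'y \cite[Theorem~2.1]{DolVej} bound the energy error of any conforming approximation of $u$ in terms of any flux in $\Hdiv$ and a mesh of hyperrectangles.
Their result requires neither Galerkin orthogonality nor equilibration of the flux.
This makes it suitable for low-rank tensor computations, where truncation destroys both properties.

The proof in \cite{DolVej} tests the residual with the error and estimates the resulting products one by one.
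It applies the Cauchy--Schwarz inequality to integrals, to vectors in $\R^2$, and to sums over elements.
It also quotes two Poincar\'e inequalities: the sharp one in $H^1_0(\Omega)$ \cite{Mikhlin}, and the theorem of Payne and Weinberger for convex domains \cite{PayWei,Beb}, which is its deepest ingredient.
The closest related bounds, \cite[Theorem~2]{AinVej} for piecewise constant $\kappa$ and \cite[Theorem~3.1]{SmeVoh} for constant $\kappa$, concern simplicial meshes and impose equilibration conditions.
Their proofs follow the same pattern and also rely on the Payne--Weinberger theorem.

In this paper, we replace that chain of estimates by one orthogonality relation.
Each of the three ingredients of the bound (the indicators, the oscillation, and the shift term) equals or dominates the norm of an explicit vector field.
The error is an orthogonal projection of the sum of these fields, and the triangle inequality finishes the proof.
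No product involving the error has to be estimated.
The constants $\CP$ and $h_K/\pi$ both come from a single series, and the only facts taken from outside are the divergence theorem and the completeness of the sine and cosine systems.

The underlying ideas are classical.
The orthogonality is that of the hypercircle method of Prager and Synge \cite{PraSyn}; for its use in reaction-diffusion problems see the books \cite{Aubin,Repin} and papers \cite{AnjPau,SmeVoh,Vej}.
Adding a correction to a flux in order to equilibrate it is a standard device \cite{BraSch}, and explicit corrections of arbitrary fluxes by one-dimensional integration are described in \cite[Section~2]{Kor}.
Repin and Sauter \cite{RepSau} handled small $\kappa$ by dividing the residual between the reaction and the diffusion, see also \cite[Section~2]{MatRep}.
The shift used in \cite{DolVej} amounts to a particular division of this kind.
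Our contribution is to combine these ideas into a short and complete derivation of the theorem of \cite{DolVej}.

The paper proceeds as follows.
Section~\ref{se:aee} states the bound and contains the entire proof.
Section~\ref{se:flux} interprets the proof as an equilibration of the flux.
Section~\ref{se:ex} examines the constants on two analytical examples, and Section~\ref{se:concl} concludes.

\section{Guaranteed a posteriori error bound}
\label{se:aee}

We write $(\cdot,\cdot)_Q$ and $\norm{\cdot}_Q$ for the $L^2(Q)$ inner product and norm of functions with any number of components, and drop the subscript if $Q=\Omega$.
The weak solution $u\in H^1_0(\Omega)$ of \eqref{eq:modpro} satisfies
\begin{equation}
\label{eq:weakf}
(\bnabla u,\bnabla v)+(\kappa^2u,v)=(f,v)\quad\forall v\in H^1_0(\Omega),
\end{equation}
and errors are measured by $\trinorm{v}^2=\norm{\bnabla v}^2+\norm{\kappa v}^2$.
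If $L_1,\dots,L_d$ are the edge lengths of $\Omega$, we put
$$
\CP=\pi^{-1}\left(L_1^{-2}+\dots+L_d^{-2}\right)^{-1/2}.
$$
Let $\cT_h$ be a finite partition of $\Omega$ into hyperrectangles.
An element $K\in\cT_h$ has diameter $h_K$ and longest edge $\ell_K\leq h_K$.
By $\Pi$ we mean the $L^2(\Omega)$-orthogonal projector onto functions that are, in every element, of degree at most one in each variable.

Our only tool is a series that expresses a function as a divergence.
Consider a hyperrectangle $Q$, in suitable coordinates $Q=(0,\ell_1)\times\dots\times(0,\ell_d)$, and let $\psi_n$ run through one of the two families
$$
\prod_{i=1}^d\sin\frac{\pi n_ix_i}{\ell_i}\quad(\text{all }n_i\geq1),
\qquad
\prod_{i=1}^d\cos\frac{\pi n_ix_i}{\ell_i}\quad(\text{all }n_i\geq0,\ n\neq0),
$$
normalized in $L^2(Q)$.
The sines are an orthonormal basis of $L^2(Q)$, and the cosines are an orthonormal basis of its subspace of functions with zero mean \cite{CouHil}.
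In both cases $-\Delta\psi_n=\lambda_n\psi_n$ with $\lambda_n=\pi^2\sum_i n_i^2/\ell_i^2>0$.
Take $v\in H^1_0(Q)$ for the sines, and $v\in H^1(Q)$ for the cosines, whose normal derivatives vanish on $\partial Q$.
The divergence theorem then gives $(\bnabla\psi_n,\bnabla v)_Q=\lambda_n(\psi_n,v)_Q$.
In particular, the gradients $\bnabla\psi_n$ are mutually orthogonal with squared norms $\lambda_n$.
Hence, for $g=\sum_n g_n\psi_n\in L^2(Q)$, the series $\bsigma=\sum_n\lambda_n^{-1}g_n\bnabla\psi_n$ converges in $[L^2(Q)]^d$ and
$$
(\bsigma,\bnabla v)_Q=(g,v)_Q,\qquad
\norm{\bsigma}_Q^2=\sum_n\frac{g_n^2}{\lambda_n}\leq\frac{\norm{g}_Q^2}{\min_n\lambda_n}.
$$
We call this field $\bsigma_\Omega(g)$ for the sines in $\Omega$, where $\min_n\lambda_n=\CP^{-2}$, and $\bsigma_K(g)$ for the cosines in $K$, where $\min_n\lambda_n=\pi^2/\ell_K^2$.
Thus, for $g\in L^2(\Omega)$ in the first line and $g\in L^2(K)$ with zero mean in the second,
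\begin{align}
\label{eq:glob}
(\bsigma_\Omega(g),\bnabla v)&=(g,v)\quad\forall v\in H^1_0(\Omega),
&\norm{\bsigma_\Omega(g)}&\leq\CP\norm{g},\\
\label{eq:loc}
(\bsigma_K(g),\bnabla v)_K&=(g,v)_K\quad\forall v\in H^1(K),
&\norm{\bsigma_K(g)}_K&\leq\ell_K\pi^{-1}\norm{g}_K.
\end{align}

We now recall the estimator of \cite{DolVej}.
Given an approximation $u_h\in H^1_0(\Omega)$, a \emph{flux} $\btau\in\Hdiv$, and a constant \emph{shift} $\kappa_0\geq0$, we abbreviate
$$
\tkappa=\kappa+\kappa_0,\qquad
r=f-\kappa^2u_h,\qquad
q=r-\Pi r,\qquad
\rho=\tkappa^{-1}(\Pi r+\ddiv\btau).
$$
The \emph{indicators}, the \emph{oscillation}, and the \emph{estimator} are
\begin{align}
\label{eq:etaK}
\eta_K^2(\btau)&=\norm{\btau-\bnabla u_h}_K^2+\norm{\rho}_K^2,\\
\label{eq:oscK}
\osc_K(r)&=\min\left\{h_K\pi^{-1}\norm{q}_K,\ \norm{\kappa^{-1}q}_K\right\},\\
\label{eq:eta}
\eta^2(\btau)&=\sum_{K\in\cT_h}\left(\eta_K(\btau)+\osc_K(r)\right)^2.
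\end{align}
The second entry of the minimum counts as infinite if $\kappa^{-1}q$ does not define a function in $L^2(K)$.

The next statement is \cite[Theorem~2.1]{DolVej}, supplemented by its last sentence.

\begin{theorem}
\label{th:main}
Let $u$ solve \eqref{eq:weakf} and take any $u_h\in H^1_0(\Omega)$ and $\btau\in\Hdiv$.
Suppose that $\kappa_0>0$, or that $\kappa_0=0$ and $\operatorname{ess\,inf}_\Omega\kappa>0$.
Then
\begin{equation}
\label{eq:upperbound}
\trinorm{u-u_h}\leq\eta(\btau)+\kappa_0\CP\norm{\tkappa^{-1}(\Pi r+\ddiv\btau)}.
\end{equation}
The same is true if $h_K$ is replaced by $\ell_K$ in \eqref{eq:oscK}.
\end{theorem}

\begin{proof}
Note that $\rho\in L^2(\Omega)$, that $q$ has zero mean in every element, and that $r+\ddiv\btau=\kappa\rho+q+\kappa_0\rho$.
To these three terms we assign three fields in $[L^2(\Omega)]^d\times L^2(\Omega)$:
\begin{align*}
F_1&=[\btau-\bnabla u_h,\ \rho],
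&\norm{F_1}_K&=\eta_K(\btau),\\
F_2|_K&=\text{the shorter of }[\bsigma_K(q),\ 0]\text{ and }[\boldsymbol{0},\ \kappa^{-1}q],
&\norm{F_2}_K&\leq\osc_K(r),\\
F_3&=[\kappa_0\bsigma_\Omega(\rho),\ 0],
&\norm{F_3}&\leq\kappa_0\CP\norm{\rho}.
\end{align*}
The bounds on the right come from \eqref{eq:glob}--\eqref{eq:loc} and hold with either $h_K$ or $\ell_K$ in \eqref{eq:oscK}.
Put $F=F_1+F_2+F_3$, $v=u-u_h$, and $E=[\bnabla v,\ \kappa v]$.
Both candidates for $F_2|_K$ satisfy $(F_2,E)_K=(q,v)_K$, and $(F_3,E)=(\kappa_0\rho,v)$.
By the divergence theorem and \eqref{eq:weakf},
\begin{equation}
\label{eq:orth}
(F,E)=(\btau-\bnabla u_h,\bnabla v)+(r+\ddiv\btau,v)
=(r,v)-(\bnabla u_h,\bnabla v)=\norm{E}^2.
\end{equation}
So $F-E$ is orthogonal to $E$, and therefore
\[
\trinorm{u-u_h}=\norm{E}\leq\norm{F}
\leq\Bigl(\sum_{K\in\cT_h}\norm{F_1+F_2}_K^2\Bigr)^{1/2}+\norm{F_3}
\leq\eta(\btau)+\kappa_0\CP\norm{\rho}.
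\qedhere
\]
\end{proof}

Note that the assumptions on $\kappa_0$ and on the sign of $\kappa$ served only to ensure $\rho\in L^2(\Omega)$.
The bound is thus valid for every real $\kappa\in L^\infty(\Omega)$ and $\kappa_0\geq0$ for which $\rho$ is defined and square integrable.
The mesh need not be face-to-face, either.

Further note that \eqref{eq:glob} and \eqref{eq:loc} are dual forms of the two Poincar\'e inequalities on a hyperrectangle, and their constants are well known.
The general theorem for convex domains is stronger than the present setting requires, and here it also gives a worse constant.
For cubic elements $h_K=\sqrt{d}\,\ell_K$, so the last sentence of Theorem~\ref{th:main} reduces the first entry in \eqref{eq:oscK} by the factor $\sqrt d$.
On the other hand, the explicit series is tied to hyperrectangles and does not cover the simplicial meshes of \cite{AinVej,SmeVoh}.

\section{Flux correction}
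\label{se:flux}

The field $F$ has a natural meaning.
Define $\btau^*$ and $p$ by $F=[\btau^*-\bnabla u_h,\ p-\kappa u_h]$.
The first two equalities in \eqref{eq:orth} hold for every $v\in H^1_0(\Omega)$, and they say that $(\btau^*,\bnabla v)+(\kappa p,v)=(f,v)$.
Consequently, $\btau^*\in\Hdiv$ and
$$
-\ddiv\btau^*+\kappa p=f\quad\text{in }\Omega.
$$
The relation $\norm{E}^2+\norm{F-E}^2=\norm{F}^2$ becomes the hypercircle identity
$$
\trinorm{u-u_h}^2+\norm{\btau^*-\bnabla u}^2+\norm{p-\kappa u}^2
=\norm{\btau^*-\bnabla u_h}^2+\norm{p-\kappa u_h}^2.
$$
Exact equilibration is deliberately avoided in \cite{DolVej}, because floating point and tensor arithmetic cannot maintain it.
We see that \eqref{eq:upperbound} is nevertheless a bound for an exactly equilibrated pair.
This pair is never computed, since only the sizes of the corrections enter the estimate.

Other bounds follow by grouping the three fields differently.
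For instance, under the assumptions of Theorem~\ref{th:main}, the inequality $\norm{F}\leq\norm{F_1+F_3}+\norm{F_2}$ yields
$$
\trinorm{u-u_h}\leq
\Bigl(\bigl(\norm{\btau-\bnabla u_h}+\kappa_0\CP\norm{\rho}\bigr)^2+\norm{\rho}^2\Bigr)^{1/2}
+\Bigl(\sum_{K\in\cT_h}\osc_K^2(r)\Bigr)^{1/2}.
$$
Apart from the oscillation, this is a majorant of the type introduced in \cite{RepSau}, with the weight $\kappa/\tkappa$.

\section{Analytical examples}
\label{se:ex}

Both examples use the same data.
Let $\psi$ be the normalized sine product in $\Omega$ with $n=(1,\dots,1)$ and let $\lambda=\CP^{-2}$.
For constants $\kappa\geq0$, $\kappa_0>0$, and $s\in\R$, we choose
$$
f=(\lambda+\kappa^2)\psi,\qquad u=\psi,\qquad u_h=0,\qquad\btau=s\bnabla\psi.
$$
Then $\trinorm{u-u_h}^2=\lambda+\kappa^2$ and $r=f$.
As $h=\max_Kh_K\to0$, we have $\Pi f\to f$ in $L^2(\Omega)$ and $\sum_K\osc_K^2(r)\to0$.
Hence
\begin{equation}
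\label{eq:limits}
\norm{\rho}\to\frac{|\lambda+\kappa^2-s\lambda|}{\kappa+\kappa_0},
\qquad
\eta^2(\btau)\to s^2\lambda+\frac{(\lambda+\kappa^2-s\lambda)^2}{(\kappa+\kappa_0)^2}.
\end{equation}

\subsection{Optimality of the constant in the shift term}

Take $\kappa=0$ and $s=0$, so that the error equals $\sqrt\lambda=\CP\lambda$.
Suppose that \eqref{eq:upperbound} holds with a constant $c$ in place of $\CP$ for all meshes and all $\kappa_0>0$.
By \eqref{eq:limits}, we obtain $\CP\lambda\leq\lambda/\kappa_0+c\lambda$, and letting $\kappa_0\to\infty$ gives $c\geq\CP$.
Thus the estimate in \eqref{eq:glob} loses nothing in the constant of the theorem.

\subsection{A simplified bound}

Since $\norm{\rho}\leq\eta(\btau)$, Theorem~\ref{th:main} implies
\begin{equation}
\label{eq:simple}
\trinorm{u-u_h}\leq(1+\kappa_0\CP)\,\eta(\btau).
\end{equation}
A remark following Theorem~2.1 in the arXiv version of \cite{DolVej} states this inequality with the smaller factor $(1+\kappa_0^2\CP^2)^{1/2}$.
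That variant is not valid in general.
Indeed, for $\kappa=\kappa_0=\sqrt\lambda$ and $s=2/5$, we have $\kappa_0\CP=1$, and \eqref{eq:limits} gives
$$
(1+\kappa_0^2\CP^2)\,\eta^2(\btau)\to
2\left(\frac{4\lambda}{25}+\frac{16\lambda}{25}\right)
=\frac{8\lambda}{5}<2\lambda=\trinorm{u-u_h}^2.
$$
The smaller factor therefore fails for these data on all sufficiently fine meshes, and \eqref{eq:simple} can be used instead.
The numerical experiments in \cite{DolVej} do not rely on this remark.

\section{Conclusions}
\label{se:concl}

For the homogeneous Dirichlet problem \eqref{eq:modpro} on a hyperrectangle meshed by hyperrectangles, the guaranteed bound of Dolgov and Vejchodsk\'y follows from one series formula, one orthogonality relation, and the triangle inequality.
The argument keeps the full generality of the approximate solution, the flux, and the reaction coefficient, and it treats positive and zero shifts together.
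It also removes the factor $\sqrt d$ that the diameter of a cubic element brings into the oscillation term.

We have addressed only the upper bound.
The local efficiency of the indicators, left open in \cite{DolVej}, is not considered here.
A possible direction for further work is to evaluate the corrections $\bsigma_\Omega$ and $\bsigma_K$ in a tensor format, with a controlled remainder, and so to approach the sharper bound $\norm{F}$.

\end{document}
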